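# Lower Bounds for Strongly Pseudo-monotone Equilibrium Problems with an Inexact Fixed Point Map

Claude

*Autonomous unpublished manuscript*

**Abstract** A strongly pseudo-monotone, Lipschitz-type equilibrium problem with condition number $\kappa$ can be solved with $O(\kappa^2)$ exact evaluations of its fixed point map per digit of accuracy. We study how far this can be improved when each evaluation carries a worst-case relative error $\sigma$. In an infinite-dimensional Hilbert space, we prove that every deterministic method needs at least a constant times $\kappa+\sigma^2\kappa^2/\ln^2\kappa$ evaluations per digit. For fixed $\sigma\in\,]0,1[$ and large $\kappa$, it needs at least a constant times $(\kappa/\ln^3\kappa)^{\pi/\arccos\sigma}$, so even the order $\kappa^2$ is lost. The hard problems are unconstrained variational inequalities. For this subclass, and for $\sigma\le\kappa^{-a}$ with $a>0$ fixed and $\kappa$ large, we give a method that needs $O(\kappa+\sigma^2\kappa^2)$ evaluations per digit.

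**Keywords** Equilibrium problem · Strong pseudo-monotonicity · Relative error · Linear convergence · Lower complexity bound

## 1 Introduction

Many methods for the equilibrium problem (EP) associated with a bifunction $f$ and a closed convex set $C$ are built on the map
$$\psi_\lambda(x)=\operatorname{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad\lambda>0,$$
whose fixed points are the solutions. Vuong and Strodiot [1] studied the dynamical system $\dot x=\rho(\psi_\lambda(x)-x)$ and its discretization
$$x_{n+1}=(1-\rho_n)x_n+\rho_n\psi_\lambda(x_n).\tag{1}$$
They assumed that $f$ is $\gamma$-strongly pseudo-monotone and satisfies a Lipschitz-type condition with constant $L$. Put $\kappa=L/\gamma$. Their analysis, which rests on an estimate from [2], gives (1) the contraction factor $(1+\kappa^{-2})^{-1/2}$ for the best parameters. One digit of accuracy thus costs $O(\kappa^2)$ evaluations of $\psi_\lambda$.

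The continuous system can be sped up at will by increasing $\rho$, so an improvement has to be measured in evaluations of $\psi_\lambda$. Each evaluation is the solution of a convex program and is in general inexact. We consider errors of at most $\sigma\|x-\psi_\lambda(x)\|$, a fraction of the residual that appears in the error bounds of [1]. Relative errors of this kind are classical for gradient and proximal methods [3,4].

The closest results that we know are due to Vasin et al. [5] and concern unconstrained variational inequalities. There, iteration (1) with a constant step can lose linear convergence once $\sigma\ge1/\kappa$. The extragradient method needs only $O(\kappa)$ evaluations per digit as long as $\sigma$ stays below a critical level of order $\kappa^{-1/2}$. This holds under a condition implied by strong pseudo-monotonicity. The negative results in [5] concern particular methods, and the classical lower bound for all methods has order $\kappa$ [6,7]. They leave open whether some other method keeps the order $\kappa$, or at least the order $\kappa^2$ of [1], under larger errors.

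We answer this question for deterministic methods in infinite dimension, with worst-case errors. The order $\kappa$ is impossible unless $\sigma=O(\kappa^{-1/2}\ln\kappa)$. For fixed $\sigma\in\,]0,1[$, the exponent of $\kappa$ is at least $\pi/\arccos\sigma$, which exceeds $2$ and tends to infinity as $\sigma\to1$. For unconstrained variational inequalities and $\sigma=\kappa^{-a}$ with $a>0$, we determine the optimal exponent, which is $\max\{1,2-2a\}$. We do not prove a matching upper bound for fixed $\sigma$, or for general EPs.

Section 2 fixes the model. The lower bounds are proved in Sect. 3, and the matching method is given in Sect. 4. Section 5 illustrates the resulting exponents.

## 2 Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space, and $P_K$ is the projection onto a closed convex set $K$. Problem EP$(f,C)$ asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. The two main assumptions of [1] are that, for all $x,y,z\in C$,
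$$f(x,y)\ge0\ \Rightarrow\ f(y,x)\le-\gamma\|x-y\|^2,$$
$$f(x,y)+f(y,z)\ge f(x,z)-L\|x-y\|\|y-z\|.$$

Let $\mathcal F(\gamma,L)$ be the class of $L$-Lipschitz mappings $F:H\to H$ that are $\gamma$-strongly pseudo-monotone, that is,
$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge\gamma\|y-x\|^2 .$$
For such $F$, the bifunction $f(x,y)=\langle F(x),y-x\rangle$ on $C=H$ satisfies all the assumptions of [1], and $\psi_\lambda(x)=x-\lambda F(x)$. A lower bound for $\mathcal F(\gamma,L)$ is therefore a lower bound for the EPs of [1].

We use one known existence result [8]. If $F$ is continuous and strongly pseudo-monotone on a nonempty closed convex set $K$, then there is a unique $x_K\in K$ with $\langle F(x_K),y-x_K\rangle\ge0$ for all $y\in K$. Consequently,
$$\langle F(y),y-x_K\rangle\ge\gamma\|y-x_K\|^2\qquad\forall y\in K.\tag{2}$$
For $K=H$, this point is the zero $x^*$ of $F$.

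**Definition 2.1** A *method* is a deterministic rule of the following form. At step $n\ge0$ it submits a point $x_n$ and a number $\lambda_n>0$, and it receives some $y_n$ with
$$\|y_n-\psi_{\lambda_n}(x_n)\|\le\sigma\|x_n-\psi_{\lambda_n}(x_n)\|.$$
The pair $(x_n,\lambda_n)$ may depend in any way on $\gamma$, $L$, $\sigma$ and $y_0,\dots,y_{n-1}$.

This definition covers relaxation, inertia, line searches and all explicit discretizations of dynamical systems driven by $\psi_\lambda$. For $F\in\mathcal F(\gamma,L)$, receiving $y_n$ is the same as receiving the *answer* $g_n=(x_n-y_n)/\lambda_n$. An answer is *admissible* if
$$\|g_n-F(x_n)\|\le\sigma\|F(x_n)\|.\tag{3}$$

**Definition 2.2** The number $T(\sigma,\kappa)\in[0,+\infty]$ is the infimum of all $T>0$ for which some method guarantees
$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le e^{-1/T}$$
for all $F\in\mathcal F(\gamma,L)$ and all admissible answers.

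Thus $T(\sigma,\kappa)$ is the least asymptotic cost of dividing the error by $e$. It is nondecreasing in $\sigma$, and by scaling it depends on $\gamma$ and $L$ only through $\kappa$. We also write
$$p(s)=\frac{\pi}{\arccos s},\qquad 0\le s<1 .$$

## 3 Lower Bounds on the Rate of Convergence

We construct a polygonal curve that runs to the solution and uses a new coordinate on each edge. We surround its tails by nested strongly convex sets, and we take for $F$ a field of outer normals to these sets. The main point is that deleting the coordinates not yet discovered by the method changes $F(x)$ by at most $\sigma\|F(x)\|$.

Fix $\sigma\in\,]0,1[$, $\varepsilon\in\,]0,1]$ and $\delta\in\,]0,1/2]$, and put
$$s=(1-\varepsilon)\sigma,\qquad\chi=\sqrt{1-s^2},\qquad\alpha=1/p(s)\in\,]0,1/2],\qquad q=1-\delta .$$
Let $(u_i)_{i\in\mathbb Z}$ be an orthonormal family in $H$, not necessarily complete. Let $V_k=\{u_i:i>k\}^\perp$, and let $\Pi_k$ be the orthogonal projection onto $V_k$.

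The first lemma provides the vertices of the curve. The proof of (b) is the argument of Helson and Szegő [9] for the angle between the past and the future of a stationary sequence.

**Lemma 3.1** *There are points $c_k$, $k\in\mathbb Z$, in the closed span of $(u_i)$, with coordinates independent of the family, such that the following hold with $K_k=\overline{\operatorname{conv}}\{c_j:j\ge k\}$.*

*(a) $\|c_k\|=Dq^k$, where $1\le D\le\alpha^{-1/2}\delta^{-\alpha}$. Moreover, $c_k-c_{k+1}\in V_{k+1}$ and $\|c_k-c_{k+1}\|\le2q^k$.*

*(b) $\|\Pi_k(z-c_k)\|\le s\|z-c_k\|$ for all $z\in K_k$.*

*(c) $\|z-c_k\|\ge q^k$ for all $z\in K_{k+1}$.*

*Proof* Identify $u_i$ with the function $w^i$ on the unit circle, equipped with its normalized measure. The closed span of $(u_i)$ becomes the space of $L^2$ functions with real Fourier coefficients. Define
$$\Phi(w)=(1-qw)^{1/2-\alpha},\qquad c_k=\frac{q^kw^{k+1}\,\overline{\Phi(w)}}{1-qw}.$$
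Then $c_k-c_{k+1}=q^kw^{k+1}\overline\Phi$. Since $\overline\Phi$ contains only nonpositive powers of $w$ and $|\Phi|\le2$, the last two claims in (a) follow.

Next, $\|c_k\|=Dq^k$ with $D=\|(1-qw)^{-1/2-\alpha}\|$. This function has constant coefficient $1$, so $D\ge1$. For $w=e^{\mathrm i\pi v}$ with $|v|\le1$, we have $|1-qw|^2=\delta^2+4q\sin^2(\pi v/2)\ge\delta^2+v^2$. Hence
$$D^2\le\int_0^1\max\{\delta,v\}^{-1-2\alpha}dv\le\Big(1+\frac1{2\alpha}\Big)\delta^{-2\alpha}\le\frac{\delta^{-2\alpha}}\alpha .$$

It suffices to prove (b) and (c) for finite convex combinations $z$. In that case $c_k-z=w^{k+1}\overline\Phi\,\Theta$ for a real polynomial $\Theta$. The function $y=w^{k+1}\Phi\,\Theta$ satisfies
$$\Pi_ky=0,\qquad c_k-z=(\overline\Phi/\Phi)\,y,\qquad\|y\|=\|c_k-z\|.$$
The argument of $\overline\Phi/\Phi$ is at most $(1/2-\alpha)\pi=\arcsin s$ in absolute value. Therefore $|\overline\Phi/\Phi-\chi|^2\le1-\chi^2=s^2$, and
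$$\|\Pi_k(c_k-z)\|\le\|c_k-z-\chi y\|\le s\|y\|.$$
This is (b). In case (c) we have $\Theta(0)=q^k$, so $\|y\|\ge|\Phi(0)\Theta(0)|=q^k$. ∎

By (a), the affine subspaces $A_k=c_k+V_k$ increase with $k$. If $x\in A_k$ and $z\in K_k$, then (b) gives $\langle x-c_k,z-c_k\rangle\le s\|x-c_k\|\|z-c_k\|$, and hence
$$\|x-z\|\ge\chi\max\{\|x-c_k\|,\|z-c_k\|\}.\tag{4}$$

Let $\Gamma:[0,\infty[\to H$ satisfy $\Gamma(0)=0$ and $\Gamma(q^k)=c_k$, and be affine on each interval $[q^{k+1},q^k]$. Then $\|\Gamma(r)\|\le Dr$, and $\Gamma$ is Lipschitz with constant $\Lambda=2/\delta\ge4$. In particular, $D\le\Lambda$. For $t\in\mathbb R$, put
$$Q_t=\overline{\operatorname{conv}}\,\Gamma([0,e^t]),\qquad N_t(x)=x-P_{Q_t}x,\qquad d_t=\|N_t\|,\qquad\bar d_t=e^{-t}d_t .$$
We omit the argument $x$ when it is fixed. The set $Q_t$ is compact, contains $0$ and lies in the ball of radius $De^t$ about $0$. Thus
$$\bar d_t\le e^{-t}\|x\|\le D+\bar d_t.\tag{5}$$

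For $t\le v$, the set $Q_v$ contains $Q_t$ and lies within distance $\Lambda(e^v-e^t)$ of it. Together with the projection inequality for $Q_v$, this gives
$$0\le d_t-d_v\le\Lambda(e^v-e^t),\qquad\langle N_v,N_t\rangle\ge d_v^2.\tag{6}$$
It follows that $\|N_t-N_v\|^2\le d_t^2-d_v^2$. Since each $N_t$ is nonexpansive, $N_t(x)$ is jointly continuous in $(t,x)$.

We now fix the parameters
$$\eta=\frac\chi4,\qquad\xi=\frac{\varepsilon\eta}8,\qquad\beta=\frac{\varepsilon\sigma\chi}8,\qquad\mu=\frac\beta D,$$
$$R=\frac{\mu D^2}2+2\eta,\qquad\tau=\frac\xi{2\Lambda},\qquad m=\frac1\xi\ln\frac1\tau .$$
Note that $\tau\le1/256$, so $m\ge40/\eta$.

Let $h(r)=r^2/(2\eta)$ for $0\le r\le\eta$ and $h(r)=r-\eta/2$ for $r\ge\eta$. This function is convex, nondecreasing and 1-Lipschitz, and $r-\eta/2\le h(r)\le r$. Define
$$G_t(x)=h(\bar d_t(x))+\frac\mu2e^{-2t}\|x\|^2 .$$
The function $G_t$ is strongly convex with modulus $\mu e^{-2t}$, and
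$$\nabla G_t(x)=e^{-t}\big(\nu_t(x)+\mu e^{-t}x\big),\qquad\nu_t=\frac{N_t}{\max\{d_t,\eta e^t\}}.\tag{7}$$
Here $\nu_t$ is the projection of $N_t/(\eta e^t)$ onto the unit ball. So $\nabla G_t(x)$ is jointly continuous, and it is Lipschitz in $x$ with constant $e^{-2t}(1/\eta+\mu)$.

For $t\le v$, (6) gives $\bar d_v\le e^{t-v}\bar d_t$ and $\bar d_t-\bar d_v\le(v-t)(\bar d_t+\Lambda)$. Therefore
$$G_v\le e^{t-v}G_t,\qquad G_t-G_v\le(v-t)(2G_t+\Lambda+1).\tag{8}$$

To obtain a Lipschitz normal field, we apply exponential smoothing (see, e.g., [10]) in the parameter $t$. Set
$$E_v(x)=e^{m(G_v(x)-R)},\qquad Z(t,x)=\int_t^{t+1}E_v(x)\,dv,$$
$$Y(t,x)=e^{2t}\int_t^{t+1}E_v(x)\nabla G_v(x)\,dv .$$
For $x\ne0$, the function $Z(\cdot,x)$ is continuous, and by (8) it decreases strictly from $+\infty$ to $e^{-mR}<1$. Let $\ell(x)$ be the unique number with $Z(\ell(x),x)=1$, and define
$$F(x)=Y(\ell(x),x)\quad(x\ne0),\qquad F(0)=0.\tag{9}$$

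**Lemma 3.2** *Let $x\ne0$ and $t=\ell(x)$. Then:*

*(a) $R\le G_t\le R+2\xi$;*

*(b) $e^{-t}\|x\|\le2D$;*

*(c) if $v\ge t$ and $G_v\ge R-\xi$, then $\bar d_v\ge\eta$.*

*Proof* Since $E_v$ decreases in $v$ and $Z(t,x)=1$, we have $E_t\ge1$ and $\tau E_{t+\tau}\le1$. Thus $G_t\ge R$ and $G_{t+\tau}\le R+\xi$. By (8),
$$(1-2\tau)G_t\le R+\xi+\tau(\Lambda+1).$$
Moreover $R+2\xi\le\Lambda/16+1$, so $\tau\big(\Lambda+1+2(R+2\xi)\big)\le2\Lambda\tau=\xi$. The right-hand side above is therefore at most $(1-2\tau)(R+2\xi)$, which proves (a).

If $e^{-t}\|x\|>D$, then (a) gives $h(\bar d_t)\le2\eta+2\xi$. Hence $\bar d_t\le3\eta\le D$, and (b) follows from (5).

For $v\ge t$, (5) and (b) give $\frac\mu2(e^{-2v}\|x\|^2-D^2)\le\frac32\beta\bar d_v\le\frac12\bar d_v$. So $G_v\ge R-\xi$ implies $\frac32\bar d_v\ge2\eta-\xi$, which yields (c). ∎

The next result shows that $F$ belongs to the class under study. Its first half adapts the standard passage from generalized convexity to generalized monotonicity [11].

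**Proposition 3.1** *The mapping (9) belongs to $\mathcal F(\mu/15,\,33m)$.*

*Proof* Let $\varphi_t=e^{2t}m^{-1}\ln Z(t,\cdot)$. For $v\le t+1$, the function $G_v-\frac\mu2e^{-2t-2}\|\cdot\|^2$ is convex. By Hölder's inequality, the logarithm of an integral of exponentials of convex functions is convex. Hence $\varphi_t$ is strongly convex with modulus $\mu e^{-2}$. With the convention $\ell(0)=-\infty$, the number $\varphi_t(x)$ has the sign of $\ell(x)-t$. Also, $F(x)=\nabla\varphi_{\ell(x)}(x)$ for $x\ne0$.

Suppose that $\langle F(x),y-x\rangle\ge0$ and $y\ne x$. If $x\ne0$, convexity gives $\varphi_{\ell(x)}(y)\ge0$, so $y\ne0$ and $\ell(y)\ge\ell(x)$. The same conclusion is trivial if $x=0$. Therefore
$$0\ge\varphi_{\ell(y)}(x)-\varphi_{\ell(y)}(y)\ge\langle F(y),x-y\rangle+\frac\mu{2e^2}\|x-y\|^2 .$$
Since $2e^2<15$, this proves strong pseudo-monotonicity.

For Lipschitz continuity, it suffices to show that, at every $x\in H$,
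$$\limsup_{y\to x}\frac{\|F(y)-F(x)\|}{\|y-x\|}\le33m.\tag{10}$$
Let $x\ne0$ and $t=\ell(x)$. By (7) and Lemma 3.2(b), $\|\nabla G_v\|\le2e^{-t}$ for $v\ge t$. Hence, at $(t,x)$,
$$\|Y\|\le2e^t,\qquad\|\nabla_xZ\|\le2me^{-t}.$$
By (8), $G_t-G_{t+1}\ge R/2$. As $mR\ge80$, we get $E_{t+1}\le E_t/2$, and so $|\partial_tZ|=E_t-E_{t+1}\ge E_t/2$. The function $Z$ is $C^1$, so the implicit function theorem shows that $\ell$ is $C^1$ near $x$, with
$$\|\nabla\ell(x)\|\le4me^{-t}/E_t.$$

The derivative $\partial_tY=2Y+e^{2t}(E_{t+1}\nabla G_{t+1}-E_t\nabla G_t)$ is jointly continuous. Since $E_t\ge1$, its norm at $(t,x)$ is at most $7e^tE_t$. The factors $E_t$ cancel, and as $y\to x$,
$$\|Y(\ell(y),y)-Y(t,y)\|\le(28m+o(1))\|y-x\|.$$
For fixed $t$, we have
$$\limsup_{y\to x}\frac{\|Y(t,y)-Y(t,x)\|}{\|y-x\|}\le e^{2t}\int_t^{t+1}E_v\Big(m\|\nabla G_v\|^2+e^{-2v}\big(\tfrac1\eta+\mu\big)\Big)dv\le5m .$$
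Adding the two estimates proves (10) at $x\ne0$.

Finally, (5) and Lemma 3.2(a),(c) give $\eta e^t\le\|x\|$. Thus $\|F(x)\|\le2\|x\|/\eta\le m\|x\|$, which proves (10) at $0$. ∎

We come to the key estimate. It shows that an admissible answer at a point of $A_k$ needs to reveal only one new coordinate.

**Proposition 3.2** *For every $k\in\mathbb Z$ and $x\in A_k$,*
$$\|x\|\ge\chi Dq^k\qquad\text{and}\qquad\|F(x)-\Pi_{k+1}F(x)\|\le\sigma\|F(x)\|.$$

*Proof* The first inequality is (4) with $z=0$. For the second, let $t=\ell(x)$, $\Pi=\Pi_{k+1}$ and $\Pi^\perp=I-\Pi$.

*Step 1: $e^t\ge q^{k+1}$.* Suppose not. Then $Q_t\subset K_{k+1}$. Put $r=q^{-k}d_t$. Applying (4) and Lemma 3.1(c) to $z=P_{Q_t}x$, we get $r\ge\chi$ and $q^{-k}\|x-c_k\|\le r/\chi$. We also have $e^{-t}\ge q^{-k}$ and $\|x\|^2\ge\|c_k\|^2-2\|c_k\|\|x-c_k\|$. Therefore
$$G_t\ge r-\frac\eta2+\frac{\mu D^2}2-\frac{\beta r}\chi\ge\frac{\mu D^2}2+\frac{7\chi}8-\frac\eta2=R+\eta .$$
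This contradicts Lemma 3.2(a).

*Step 2: $\|\Pi^\perp N_v\|\le s\|N_v\|$ for all $v\ge t$.* By Step 1, $Q_v$ is the convex hull of $K_{k+1}$ and the polytope $\operatorname{conv}\Gamma([q^{k+1},e^v])$. This polytope contains $c_{k+1}$ and lies in $A_{k+1}$. Hence we can write
$$P_{Q_v}x=\bar z+b,\qquad\bar z\in Q_v\cap A_{k+1},\qquad b=\vartheta(z-c_{k+1}),$$
with $z\in K_{k+1}$ and $\vartheta\in[0,1]$.

The projection inequality, tested at $\bar z$, gives $\langle N_v,b\rangle\ge0$. Since $x-\bar z\in V_{k+1}$, we have $\Pi^\perp N_v=-\Pi^\perp b$. Lemma 3.1(b) gives $\|\Pi b\|\le(s/\chi)\|\Pi^\perp b\|$. Combining these three facts,
$$\|\Pi^\perp N_v\|^2\le\langle\Pi N_v,\Pi b\rangle\le\frac s\chi\|\Pi N_v\|\,\|\Pi^\perp N_v\|.$$
Thus $\chi\|\Pi^\perp N_v\|\le s\|\Pi N_v\|$, which is equivalent to the claim.

*Step 3: averaging.* By (7) and (9), $F(x)$ is a positive multiple of
$$\bar F=\int_t^{t+1}(\nu_v+\mu e^{-v}x)\,d\mathbb P(v),$$
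where $\mathbb P$ is the probability measure on $[t,t+1]$ with density proportional to $e^{t-v}E_v$. This density is at most $eE_v$. Lemma 3.2(b) gives $\mu e^{-v}\|x\|\le2\beta$, so Step 2 yields
$$\|\Pi^\perp\bar F\|\le s+2\beta\le\sigma(1-3\varepsilon/4).\tag{11}$$

It remains to bound $\|\bar F\|$ from below. By Lemma 3.2, $\nu_t$ is a unit vector, and by (6), $\langle\nu_v,\nu_t\rangle\ge0$ for all $v\ge t$. On the set where $G_v<R-\xi$ we have $E_v<\tau$, so this set has probability at most $e\tau\le\varepsilon/8$.

For every other $v\in[t,t+1]$, Lemma 3.2 shows that $\bar d_t\ge\bar d_v\ge\eta$ and
$$\bar d_t-\bar d_v=h(\bar d_t)-h(\bar d_v)\le G_t-G_v\le3\xi .$$
For such $v$, (6) gives
$$\langle\nu_v,\nu_t\rangle\ge\frac{d_v}{d_t}\ge\frac{\bar d_v}{\bar d_t}\ge1-\frac{3\xi}\eta=1-\frac{3\varepsilon}8 .$$
Consequently $\|\bar F\|\ge\langle\bar F,\nu_t\rangle\ge1-\varepsilon/2-2\beta\ge1-3\varepsilon/4$. Together with (11), this completes the proof. ∎

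We can now prove the main result. The family $(u_i)$ is chosen by the resisting oracle technique of Nemirovsky and Yudin [6].

**Theorem 3.1** *For each $\bar\sigma\in\,]0,1[$ there is $M\ge1$ with the following property. Let $\kappa=L/\gamma\ge3$, $0<\sigma\le\bar\sigma$ and $0<\varepsilon\le1$, and suppose that*
$$\delta:=\Big(\frac{M\ln\kappa}{\varepsilon^2\sigma\kappa}\Big)^{p((1-\varepsilon)\sigma)}\le\frac12.\tag{12}$$
*Then, for every method, there are a mapping in $\mathcal F(\gamma,L)$ with zero $x^*\ne x_0$ and admissible answers such that*
$$\|x_n-x^*\|\ge\sqrt{1-\sigma^2}\,(1-\delta)^n\|x_0-x^*\|\qquad\forall n\ge0.$$

*Proof* We first choose $M$. The numbers $\chi$ and $\alpha$ have positive lower bounds that depend only on $\bar\sigma$. For any $M\ge1$, (12) implies $\varepsilon^2\ge1/\kappa$ and $\delta^\alpha\ge1/\kappa$. Hence there is $M_1\ge1$, depending only on $\bar\sigma$, such that
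$$m=\frac{32}{\varepsilon\chi}\ln\frac{128}{\varepsilon\chi\delta}\le\frac{M_1\ln\kappa}\varepsilon,\qquad\frac1\mu=\frac{8D}{\varepsilon\sigma\chi}\le\frac{M_1}{\varepsilon\sigma\delta^\alpha}.$$
With $M=495M_1^2$ we obtain $33m/(\mu/15)\le\kappa$. By Proposition 3.1, for every orthonormal family the mapping
$$\widehat F(x)=\frac{15\gamma}\mu F(x+c_0)$$
belongs to $\mathcal F(\gamma,L)$. Its zero is $x^*=-c_0$.

Next we record how $F$ depends on the family. Let $x'$ be the component of $x$ orthogonal to all the $u_i$. The numbers $\|x\|$ and $d_t(x)$, and the coordinates of $P_{Q_t}x$, are determined by $\|x'\|$ and the coordinates $\langle x,u_i\rangle$. Therefore
$$F(x)=\sum_{i\in\mathbb Z}\phi_iu_i+\phi'x',\tag{13}$$
where the scalars $\phi_i$ and $\phi'$ are determined by these same data.

After a translation, assume that $x_0=0$. Fix orthonormal vectors $u_i$, $i\le0$, whose span has infinite codimension. When the method submits $x_n$, choose a unit vector $u_{n+1}$ orthogonal to $x_0,\dots,x_n$ and to all $u_i$ with $i\le n$. Then return
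$$g_n=\Pi_{n+1}\widehat F(x_n).$$
This answer does not depend on later choices. Indeed, every $u_i$ with $i>n$ will be orthogonal to $x_n$. So the coordinates of $x_n+c_0$ and its component orthogonal to the whole family are already fixed, and by (13), $g_n$ involves only vectors already chosen.

Continuing for all $n$ defines one family and one mapping $\widehat F$. We have $x_n\in V_n$, and so
$$x_n-x^*=x_n+c_0\in c_0+V_n=A_n.$$
By Proposition 3.2, every answer is admissible and $\|x_n-x^*\|\ge\chi Dq^n$. Since $\|x_0-x^*\|=D$ and $\chi\ge\sqrt{1-\sigma^2}$, the theorem follows. ∎

**Remark 3.1** The method may be allowed to submit, or to output, finitely many points at each step. One then chooses $u_{n+1}$ orthogonal to all of them. Thus parallel evaluations do not reduce the number of steps.

**Remark 3.2** The same argument recovers the classical bound for exact evaluations [6,7]. Take $\kappa\ge3$, $s=0$ and $\delta=2/(\kappa+1)$, so that $c_k=\sum_{j\ge k}q^ju_{j+1}$. Let $Su_i=u_{i+1}$, with $S=0$ on the orthogonal complement of the family. The mapping $\frac{L+\gamma}2(I-qS)$ is $\gamma$-strongly monotone and $L$-Lipschitz. It has the form (13) and sends $A_k$ into $V_{k+1}$. Hence $T(0,\kappa)\ge-1/\ln(1-\delta)\ge\kappa/4$.

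**Corollary 3.1** *(a) There is an absolute constant $M_0$ such that, for all $\kappa\ge3$ and $\sigma\in[0,1[$,*
$$T(\sigma,\kappa)\ge\frac1{M_0}\Big(\kappa+\frac{\sigma^2\kappa^2}{\ln^2\kappa}\Big).$$
*(b) For each $\sigma\in\,]0,1[$ there is $M_\sigma$ such that, for all sufficiently large $\kappa$,*
$$T(\sigma,\kappa)\ge\frac1{M_\sigma}\Big(\frac\kappa{\ln^3\kappa}\Big)^{\pi/\arccos\sigma}.$$

*Proof* Whenever (12) holds, Theorem 3.1 gives $T(\sigma,\kappa)\ge-1/\ln(1-\delta)\ge1/(2\delta)$.

(a) The term $\kappa$ comes from Remark 3.2. For the other term, let $\sigma>0$ and apply the theorem with $\bar\sigma=1/2$, $\varepsilon=1$ and error level $\sigma/2$, recalling that $p(0)=2$. If (12) fails, then $\sigma\kappa/\ln\kappa$ is bounded by an absolute constant and the term $\kappa$ suffices.

(b) Take $\bar\sigma=\sigma$ and $\varepsilon=1/\ln\kappa$. For large $\kappa$, the number $X=\sigma\kappa/(M\ln^3\kappa)$ lies in $[2,\kappa]$, so (12) holds. Let $M_2$ be the Lipschitz constant of $p$ on $[0,\sigma]$. Then
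$$1/\delta\ge X^{p(\sigma)-M_2/\ln\kappa}\ge e^{-M_2}X^{p(\sigma)}.\qquad∎$$

**Remark 3.3** At every $x\ne0$, the vector $F(x)$ is a positive multiple of $\nabla\ell(x)$, and the sublevel sets of $\ell$ are convex. So the lower bounds already hold for rescaled gradients of quasiconvex functions. In contrast, for gradients of smooth strongly convex functions and fixed $\sigma<1$, the gradient method needs only $O(\kappa)$ evaluations per digit [3].

## 4 A Matching Method for Polynomially Small Errors

In this section we show that Corollary 3.1(a) is sharp for $\mathcal F(\gamma,L)$, up to its logarithm, whenever $\sigma$ is at most a negative power of $\kappa$. The method moves along the normals of separating hyperplanes, as in [12,13]. It finds these hyperplanes by a recursion on smaller and smaller balls.

Let $F\in\mathcal F(\gamma,L)$ and $\sigma\le1/2$. By (3), an answer $g$ at a point $y$ satisfies
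$$\|F(y)\|\le2\|g\|,\qquad\|g-F(y)\|\le2\sigma\|g\|.\tag{14}$$
We also use the following elementary fact. If $g\ne0$, $b\ge0$ and $\langle g,v-z\rangle\ge b\|g\|$, then
$$\big\|v-b\,g/\|g\|-z\big\|^2\le\|v-z\|^2-b^2.\tag{15}$$

Fix $\zeta>0$, and let $B$ be a closed ball of radius $r$. We call $(y,g)$ an *$\omega$-solution on $B$* if $y\in B$, $g$ is an answer received at $y$, and
$$\langle g,y-z\rangle\le\omega r\max\{\|g\|,\zeta\}\qquad\forall z\in B.$$

**Proposition 4.1** *Let $\omega,\theta\in\,]0,1]$ satisfy $16\sigma\le\omega\theta$, and let $j\ge0$ be an integer. On any ball $B$ of radius $r\le\theta^{-j}\omega\zeta/(8L)$, a $(j+1)\omega$-solution can be found with at most $2\big(5/(\omega\theta)^2\big)^j$ evaluations, all at points of $B$.*

*Proof* We argue by induction on $j$, and write $W=\max\{\|g\|,\zeta\}$.

For $j=0$, obtain an answer $g'$ at the center of $B$. Let $y$ minimize $\langle g',\cdot\rangle$ over $B$, and obtain an answer $g$ at $y$. By (3) and (14),
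$$\|g-g'\|\le(1+\sigma)Lr+2\sigma\|F(y)\|\le2Lr+4\sigma\|g\|\le\omega W/2.$$
Hence $\langle g,y-z\rangle\le\langle g-g',y-z\rangle\le\omega rW$ for all $z\in B$.

For $j\ge1$, we maintain a point $v\in B$, initially the center. The ball $B'=(1-\theta)v+\theta B$ lies in $B$ and has radius $\theta r$. Compute a $j\omega$-solution $(y,g)$ on $B'$, and test whether
$$\langle g,v-y\rangle\le\omega\theta rW.\tag{16}$$

Suppose that (16) holds. Given $z\in B$, put $z'=(1-\theta)v+\theta z\in B'$. Adding (16) to $\langle g,y-z'\rangle\le j\omega\theta rW$ and dividing by $\theta$ gives $\langle g,v-z\rangle\le(j+1)\omega rW$. Therefore
$$\langle g,y-z\rangle=\langle g,y-z'\rangle+(1-\theta)\langle g,v-z\rangle\le(j+1)\omega rW,$$
and we return $(y,g)$.

Suppose that (16) fails. Then $g\ne0$. By (2) with $K=B$ and by (14), we have $\langle g,y-x_B\rangle\ge-4\sigma r\|g\|$. Thus $\langle g,v-x_B\rangle\ge b\|g\|$ with $b=\omega\theta r/2$. Replace $v$ by $P_B(v-bg/\|g\|)$ and repeat.

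By (15), each failure decreases $\|v-x_B\|^2$ by at least $b^2$, and initially this quantity is at most $r^2$. So there are at most $4/(\omega\theta)^2$ failures, and at most $5/(\omega\theta)^2$ recursive calls. ∎

**Theorem 4.1** *For each $a\in\,]0,1/2]$ there are constants $M_a$ and $\kappa_a$ with the following property. If $\kappa\ge\kappa_a$ and $0\le\sigma\le\kappa^{-a}$, then there are a method and an integer $N\le M_a(\kappa+\sigma^2\kappa^2)$ such that*
$$\|x_n-x^*\|\le16\kappa\,2^{-n/N}\|x_0-x^*\|\qquad\forall n\ge0,$$
*for all $F\in\mathcal F(\gamma,L)$ and all admissible answers.*

*Proof* Replacing $\sigma$ by $\max\{\sigma,\kappa^{-1/2}\}$, we may assume that $\sigma^2\kappa\ge1$. Put
$$J=\lceil2/a\rceil,\qquad\omega=\frac1{2(J+1)},\qquad\theta=\Big(\frac\omega{76800\,\sigma^2\kappa}\Big)^{1/J}.$$
Then $(\omega/76800)^{1/J}\kappa^{-a/2}\le\theta\le1$. For $\kappa_a$ large enough, we therefore have $16\sigma\le\omega\theta$ and $\sigma\le1/80$. If some answer is zero, then the submitted point is $x^*$ by (14), and the method stays there. So we may assume that all answers are nonzero.

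The method runs in phases. A phase starts from a point $v$ and a known bound $\Delta\ge\|v-x^*\|$. Set
$$r=10\sigma\Delta,\qquad\zeta=\frac{\gamma\Delta}{960\sigma},$$
so that $r=\theta^{-J}\omega\zeta/(8L)$. Repeat the following update $\lceil\sigma^{-2}\rceil$ times: use Proposition 4.1 to compute a $\frac12$-solution $(y,g)$ on the ball with center $v$ and radius $r$, and replace $v$ by $v-\sigma\Delta g/\|g\|$.

We claim that
$$\Delta/4\le\|v-x^*\|\le\Delta\quad\Longrightarrow\quad\langle g,v-x^*\rangle\ge\sigma\Delta\|g\|.\tag{17}$$
Indeed, $r\le\Delta/8$ gives $\Delta/8\le\|y-x^*\|\le2\Delta$. By (2) and (14),
$$\langle g,y-x^*\rangle\ge\frac{\gamma\Delta^2}{64}-4\sigma\Delta\|g\|=15\sigma\Delta\zeta-4\sigma\Delta\|g\|.$$
If $\|g\|\ge\zeta$, the definition of a $\frac12$-solution with $z=v-rg/\|g\|$ gives $\langle g,v-y\rangle\ge5\sigma\Delta\|g\|$. If $\|g\|<\zeta$, we use $\langle g,v-y\rangle\ge-10\sigma\Delta\|g\|$. In both cases, (17) follows by addition.

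By (15) and (17), an update decreases $\|v-x^*\|^2$ by at least $\sigma^2\Delta^2$ when $\|v-x^*\|\in[\Delta/4,\Delta]$. When $\|v-x^*\|<\Delta/4$, the new distance is at most $\Delta/4+\sigma\Delta\le\Delta/2$. Hence the distance never exceeds $\Delta$, and it is at most $\Delta/2$ at the end of the phase. The next phase starts with the bound $\Delta/2$.

All points submitted during a phase lie within $2\Delta$ of $x^*$. Their number is at most
$$N=\Big\lceil2\lceil\sigma^{-2}\rceil(5/\omega^2)^J\theta^{-2J}\Big\rceil\le M_a\sigma^2\kappa^2 .$$
The first phase starts from $v=x_0$ and $\Delta_0=2\|g_0\|/\gamma$. By (2), (3) and (14),
$$\|x_0-x^*\|\le\Delta_0\le4\kappa\|x_0-x^*\|.$$
At least $n/N-1$ phases are complete when $x_n$ is submitted. Hence $\|x_n-x^*\|\le4\Delta_02^{-n/N}$, as required. ∎

Combining Corollary 3.1(a) with Theorem 4.1, we obtain the optimal rate up to a factor $\ln^2\kappa$.

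**Corollary 4.1** *Let $a\in\,]0,1/2]$, $\kappa\ge\max\{3,\kappa_a\}$ and $0\le\sigma\le\kappa^{-a}$. Then*
$$\frac1{M_0}\Big(\kappa+\frac{\sigma^2\kappa^2}{\ln^2\kappa}\Big)\le T(\sigma,\kappa)\le2M_a\big(\kappa+\sigma^2\kappa^2\big).$$

## 5 Illustrations

The table lists the bounds on $T(\sigma,\kappa)$ as $\kappa\to\infty$, with constants and logarithms suppressed. Iteration (1) with exact evaluations has order $\kappa^2$.

| Relative error $\sigma$ | Lower bound | Upper bound proved here |
|---|---|---|
| at most $\kappa^{-1/2}$ | $\kappa$ | $\kappa$ |
| $\kappa^{-1/4}$ | $\kappa^{3/2}$ | $\kappa^{3/2}$ |
| $\kappa^{-1/10}$ | $\kappa^{9/5}$ | $\kappa^{9/5}$ |
| $1/2$ | $\kappa^3$ | none |
| $1/\sqrt2$ | $\kappa^4$ | none |
| $\sqrt3/2$ | $\kappa^6$ | none |

The first row was known [5–7]. The next two show that the error level $\kappa^{-1/2}$, found in [5] for the extragradient method, is up to a logarithm the point at which every deterministic method begins to slow down. Our constants are large and have not been optimized, so the table describes asymptotic behavior only.

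## 6 Conclusions

We have bounded the linear rate of all deterministic methods that access a strongly pseudo-monotone, Lipschitz-type EP in infinite dimension through an inexact fixed point map. Lowering the exponent $2$ of [1] by a fixed amount requires a relative error that decays like a power of $\kappa$. Even keeping that exponent requires the error to tend to zero. For unconstrained variational inequalities with polynomially small errors, the optimal cost per digit is $\kappa+\sigma^2\kappa^2$, up to a factor $\ln^2\kappa$.

It remains open whether the exponent $\pi/\arccos\sigma$ is attained for fixed $\sigma$, and whether Theorem 4.1 extends to constrained problems and general bifunctions.
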